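# Optimal rates for noise-free kernel regression with pairwise mixing sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a function of regularity $r\in[1/2,3/2]$ in a reproducing kernel Hilbert space from noise-free values. The marginal distributions converge exponentially in the dual of a Hölder space, and the strong mixing coefficient between two single points at lag $j$ is $O(j^{-b})$ with $b>1$. In the worst case over bounded kernels satisfying a Hölder condition, the minimax expected $L^2$ error of estimators with values in the Hilbert space has order $m^{-\theta}$, where $\theta=\min\{3br/(4b+2),3/4\}$. Regularized least squares attains it, with one extra iteration if $r>1$. Unrestricted estimators have a better exponent if and only if $r<1+1/(2b)$. For pairwise independent points, the optimal exponent over all estimators is $\frac34\min\{r,1\}$. For $r=1/2$, knowledge of the limit marginal raises the optimal exponent to $b/(2b+2)$.

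*MSC:* 68T05; 62G08; 62C20

*Keywords:* Regularized least squares; Pairwise mixing; Minimax lower bound; Reproducing kernel Hilbert space

## 1. Introduction and main results

This paper studies how fast a function can be learned from exact values when the sampling points are non-identically distributed and only their pairwise dependence is controlled.

Let $K$ be a Mercer kernel on a compact metric space $(X,d)$, with $K(x,x)\le1$. Write $K_x=K(x,\cdot)$, and let $(\mathscr H_K,\|\cdot\|_K)$ be its reproducing kernel Hilbert space. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is *noise-free* throughout: $y_i=f_\rho(x_i)$ for a target $f_\rho\in\mathscr H_K$. Starting from $f^{(0)}_{\mathbf z,\lambda}=0$, put

$$f^{(k)}_{\mathbf z,\lambda}=\arg\min_{f\in\mathscr H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f-f^{(k-1)}_{\mathbf z,\lambda}\|_K^2\Big\},\qquad k=1,2.\tag{1.1}$$

The case $k=1$ is the usual regularized least squares algorithm.

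For independent noise-free samples, the $L^2$ error is $O(m^{-1/2})$ up to logarithms (Srebro et al., 2010), and Long et al. (2024) give finer rates. For noisy dependent samples, see Sun and Wu (2010), Blanchard and Zadorozhnyi (2019), Sun and Lin (2022) and Ziemann et al. (2024). These works mainly measure their upper bounds against the independent case.

Pan and Xiao (2009) combined strong mixing of order $j^{-b}$ with the drifting marginals of Smale and Zhou (2009). Their $L^2$ rate is $m^{-1/4}$ up to a logarithm, for all $b>1$ and all regularities $1/2<r\le3/2$. Two features of their proof lead to our question.

First, in their (3.6) and in their evaluation of $I_1$, the output $y$ is replaced by $f_\rho(x)$ inside a square. This omits the conditional variance, so the argument applies to noise-free outputs. Second, the mixing condition is only ever applied to two single sample points. We ask what the best rate is under exactly these hypotheses.

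**Definition 1.** For $1<b<\infty$, the sequence $\{x_i\}$ is *pairwise mixing of order $b$* if, for a constant $a>0$,

$$\alpha_2(j):=\sup_{i,A,B}|P(x_i\in A,x_{i+j}\in B)-P(x_i\in A)P(x_{i+j}\in B)|\le aj^{-b},\qquad j\ge1.$$

It is *pairwise mixing of order $\infty$* if $\sum_{j\ge1}\gamma(j)\le a$, where $\gamma(j)$ is the supremum over $i$ of the maximal correlation of $x_i$ and $x_{i+j}$.

Pairwise independent sequences are pairwise mixing of every order. Order $\infty$ also covers $\phi$-mixing with a polynomial exponent above 2, since $\gamma\le2\sqrt\phi$.

**Definition 2.** Fix $0<s\le1$, $\kappa\ge2$, $C_0>0$ and $0<\alpha_0<1$. Let $C^s$ be the Hölder space on $X$, normed by the supremum norm plus the Hölder seminorm, and let $\rho_X^{(i)}$ be the law of $x_i$. The *kernel and drift conditions* are

$$\|K_u-K_v\|_K\le\kappa\,d(u,v)^s,\qquad\|\rho_X^{(i)}-\rho_X\|_{(C^s)^*}\le C_0\alpha_0^i,\tag{1.2}$$

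where $\rho_X$ is a probability measure. The first follows from the kernel condition of Pan and Xiao.

**Definition 3.** Let $Lf=\int f(x)K_x\,d\rho_X$, acting on $\mathscr H_K$. The target has *regularity $r$* if

$$f_\rho=L^{r-1/2}h_\rho\quad\text{with }\|h_\rho\|_K\le1.\tag{1.3}$$

Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and define

$$\mathcal E_m=\sup_{X,K}\ \inf_{\hat f}\ \sup_{\{x_i\},\,f_\rho}\mathbb E\|\hat f_{\mathbf z}-f_\rho\|_\rho .$$

The suprema are subject to Definitions 1–3. The infimum is over all measurable estimators, which may use $K$ and the parameters but not $\rho_X$. Let $\mathcal E_m^{\mathscr H}$ be the same quantity for estimators with values in $\mathscr H_K$.

Constants in $\lesssim$ and $\asymp$ depend only on $a,b,r,\kappa,C_0,\alpha_0$. With $1/\infty=0$, put

$$\beta=\frac1b,\qquad r_b=1+\frac\beta2,\qquad\theta=\frac34\min\Big\{\frac r{r_b},1\Big\}.$$

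The following three theorems are proved in Section 4.

**Theorem 1.** *Let $1<b\le\infty$ and $1/2\le r\le3/2$. Then*

$$\mathcal E_m^{\mathscr H}\asymp m^{-\theta}.$$

*With $\lambda=m^{-3/(4r_b)}$, this order is attained by $f^{(2)}_{\mathbf z,\lambda}$, and also by $f^{(1)}_{\mathbf z,\lambda}$ when $r\le1$.*

So the exponent $1/4$ can always be raised, and $\theta$ is the exact limit within $\mathscr H_K$. We next decide when it helps to leave $\mathscr H_K$.

**Theorem 2.** *Let $1<b\le\infty$ and $1/2\le r\le3/2$.*

(i) *We have $\mathcal E_m\gtrsim m^{-\frac34\min\{r,1\}}$, even if only pairwise independent, identically distributed points are allowed. Hence $\mathcal E_m\asymp m^{-\theta}$ if $b=\infty$ or $r\ge r_b$.*

(ii) *If $b<\infty$ and $r<r_b$, then $\mathcal E_m\lesssim m^{-\theta-\nu_b(r_b-r)}$, where*

$$\nu_b=\frac{b^2(b-1)}{2(b+1)(2b+1)(2b^2+6b+3)}>0.$$

In particular, the unit ball of $\mathscr H_K$ is learned from pairwise independent points with optimal exponent $3/8$, against $1/2$ for independent points. This loss disappears when the marginal is known.

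**Theorem 3.** *Let $1<b\le\infty$ and $r=1/2$. If estimators may use $\rho_X$, the minimax error has order $m^{-1/(2+2\beta)}$. This order is attained by an estimator with values in $\mathscr H_K$.*

For $r=1/2$, Theorems 1 and 3 give the exponents $3b/(8b+4)<b/(2b+2)$. Both tend to $1/4$ as $b\downarrow1$.

**Remark 1.** The upper bounds hold a fortiori when the full strong mixing coefficients are $O(j^{-b})$. The lower bounds concern Definition 1, and we do not claim them under that stronger assumption. They use kernels whose rank grows with $m$, so they limit capacity independent bounds such as those of Pan and Xiao. In case (ii) of Theorem 2 we do not determine the exact order of $\mathcal E_m$.

## 2. Bounding the approximation error and sample error

We use the integral operator method of Smale and Zhou (2007). Set

$$L_{\mathbf x}f=\frac1m\sum_{i=1}^mf(x_i)K_{x_i},\qquad\Delta(\psi)=\frac1m\sum_{i=1}^m\psi(x_i)K_{x_i}-\int\psi(x)K_x\,d\rho_X.$$

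For $u\in\mathscr H_K$ we have $\|u\|_\infty\le\|u\|_K$, $\Delta(u)=(L_{\mathbf x}-L)u$, and

$$\|u\|_\rho^2=\langle u,Lu\rangle_K\le\langle u,L_{\mathbf x}u\rangle_K+\|L-L_{\mathbf x}\|\,\|u\|_K^2.\tag{2.1}$$

### 2.1. Drift and dependence

**Lemma 1** (Dehling and Philipp, 1982). *Let $\xi,\eta$ take values in a separable Hilbert space, and let $\alpha$ be the strong mixing coefficient of $\sigma(\xi)$ and $\sigma(\eta)$. If $u,v,t\in[1,\infty]$ and $1/u+1/v+1/t=1$, then*

$$|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\le15\,\alpha^{1/t}\|\xi\|_u\|\eta\|_v.$$

We apply this after a splitting that depends on the lag, in the spirit of Rio (1993). This avoids logarithmic factors.

**Lemma 2.** *Under Definitions 1 and 2:*

(a) $\mathbb E\|L-L_{\mathbf x}\|^2\lesssim1/m$.

(b) $\mathbb E\|\Delta(g)\|_K^2\lesssim m^{-1}\langle g,(L+1/m)^{1-\beta}g\rangle_K$ *for $g\in\mathscr H_K$.*

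(c) *If $0<\epsilon\le h$, $\|\psi\|_\infty\lesssim h$ and $\|\psi\|_\rho+m^{-1/2}\|\psi\|_{C^s}\lesssim\epsilon$, then $\mathbb E\|\Delta(\psi)\|_K^2\lesssim m^{-1}\epsilon^2(h/\epsilon)^{2\beta}$.*

**Proof.** Let $\mu=m^{-1}\sum_{i\le m}\rho_X^{(i)}$, with $L^2$ norm $\|\cdot\|_\mu$. By (1.2), $\|\mu-\rho_X\|_{(C^s)^*}\lesssim1/m$ and $\|f\|_{C^s}\le(1+\kappa)\|f\|_K$. Since $C^s$ is a Banach algebra,

$$\|\mathbb E\Delta(\psi)\|_K\lesssim\frac{\|\psi\|_{C^s}}m,\qquad\|\mathbb EL_{\mathbf x}-L\|\lesssim\frac1m,\qquad\|\psi\|_\mu^2\lesssim\|\psi\|_\rho^2+\frac{\|\psi\|_{C^s}^2}m.\tag{2.2}$$

The means therefore obey the stated bounds, and it remains to bound the variances. For (a) we regard $K_{x_i}\otimes K_{x_i}$ as a Hilbert–Schmidt operator of norm at most 1.

If $b=\infty$, expansion in an orthonormal basis bounds a covariance at lag $j$ by $\gamma(j)\|\xi\|_2\|\eta\|_2$. This gives (a). It also gives $\operatorname{Var}\Delta(\psi)\le(1+2a)\|\psi\|_\mu^2/m$, and hence (b) and (c).

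Let $b<\infty$. Part (a) follows from Lemma 1 with $u=v=\infty$. Next, for each lag $j$ choose a splitting $\psi=\psi_j'+\psi_j''$. Apply Lemma 1 to the four resulting covariances, with exponent 2 for $\psi'_j$ and $\infty$ for $\psi''_j$. Summing over pairs gives

$$\operatorname{Var}\Delta(\psi)\lesssim\frac1m\Big\{\|\psi\|_\mu^2+\sum_{j\ge1}\big(\|\psi_j'\|_\mu^2+j^{-b}\|\psi_j''\|_\infty^2\big)\Big\}.$$

For (b), let $\psi'_j$ be the spectral component of $g$ on which $L+1/m\le j^{-b}$. By (2.2), the $j$th term is $\lesssim\langle g,\min\{L+1/m,j^{-b}\}g\rangle_K$. For (c), take $\psi'_j=\psi$ or $\psi'_j=0$, so that the $j$th term is $\lesssim\min\{\epsilon^2,j^{-b}h^2\}$. Both parts now follow from $t+\sum_j\min\{t,j^{-b}\}\lesssim t^{1-\beta}$ for $0<t\le2$. □

### 2.2. Regularized least squares

The approximation error is $g_k=\lambda^k(L+\lambda)^{-k}f_\rho$. By (1.3) and $\|L\|\le1$,

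$$\|g_k\|_K\le\lambda^{r-1/2},\qquad\|g_k\|_\rho\le\lambda^{\min\{r,k\}},\qquad k=1,2.\tag{2.3}$$

The sample error is $u_k=f^{(k)}_{\mathbf z,\lambda}-f_\rho+g_k$. The next bound refines Proposition 4 of Pan and Xiao, which already contains the factor $m^{-1/4}$.

**Proposition 1.** *Let $1/m\le\lambda\le1$ and $\Lambda(\lambda)=m^{-1/2}\lambda^{-(r_b-r)_+}$. For $k=1,2$,*

$$\mathbb E\|u_k\|_K^2\lesssim\Lambda(\lambda)^2,\qquad\mathbb E\|u_k\|_\rho\lesssim(\lambda^{1/2}+m^{-1/4})\Lambda(\lambda).$$

**Proof.** The normal equations give $(L_{\mathbf x}+\lambda)u_k=\zeta_k$, where $\zeta_k=\Delta(g_k)+\lambda u_{k-1}$ and $u_0=0$. Thus $\|u_k\|_K\le\|\zeta_k\|_K/\lambda$ and $\langle u_k,L_{\mathbf x}u_k\rangle_K\le\|\zeta_k\|_K^2/\lambda$. By Lemma 2(b),

$$\mathbb E\|\Delta(g_k)\|_K^2\lesssim\frac{\lambda^2}m\sup_{0\le t\le1}(t+\lambda)^{2r-2-\beta}\lesssim\lambda^2\Lambda(\lambda)^2.$$

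Hence $\mathbb E\|\zeta_k\|_K^2\lesssim\lambda^2\Lambda(\lambda)^2$ for $k=1,2$, which gives the first bound. The second follows from (2.1), Lemma 2(a) and the Cauchy–Schwarz inequality. □

### 2.3. An estimator outside $\mathscr H_K$

The bound in Lemma 2(c) is worst for residuals that are large on a small set. The loss of Huber (1964) caps such residuals, at the price of a poor fit on that set. We therefore combine it pointwise with least squares.

**Proposition 2.** *If $b<\infty$ and $r<r_b$, there is an estimator $\tilde f$ with $\mathbb E\|\tilde f-f_\rho\|_\rho\lesssim m^{-\theta-\nu_b(r_b-r)}$.*

**Proof.** Put $\delta=m^{-(b-1)/(8b^2+24b+12)}$ and $\tau=\delta^{b+3}\ge m^{-1/8}$. Define

$$\lambda=\tau^2m^{-1/2},\quad\lambda_0=(m\tau^2)^{-1/(1+\beta)},\quad B=\lambda_0^{r-1/2},\quad\epsilon=B\sqrt\lambda,\quad h=B\delta^b.$$

Then $\lambda,\lambda_0\in[1/m,1]$ and $B/\sqrt m\le\epsilon\le h\le B$. Direct computation gives

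$$(m\lambda^{1+\beta})^{-1/2}=\delta^{b+2},\qquad\Lambda(\lambda_0)=B\tau,\qquad\epsilon=m^{-1/4}B\tau=m^{-\theta-\nu_b(r_b-r)}.\tag{2.4}$$

Let $\hat f_0=f^{(1)}_{\mathbf z,\lambda_0}$ and $f_0=(L+\lambda_0)^{-1}Lf_\rho$. By (2.3) and Proposition 1, $\|f_0-f_\rho\|_K\le B$ and $\mathbb E\|\hat f_0-f_0\|_K^2\lesssim B^2\tau^2$.

For $t\in\{h,\infty\}$, let $\pi_t$ be the projection of $\mathbb R$ onto $[-t,t]$, and let $V_t(y)=2\int_0^y\pi_t$. Let $\hat F_t$ and $F_t$ be the minimizers over $\mathscr H_K$ of

$$\frac1m\sum_iV_t(f(x_i)-y_i)+\lambda\|f-\hat f_0\|_K^2\quad\text{and}\quad\int V_t(f-f_\rho)\,d\rho_X+\lambda\|f-f_0\|_K^2,$$

respectively. Define $\tilde f(x)$ as the point of $[\hat F_\infty(x)-2h,\hat F_\infty(x)+2h]$ nearest to $\hat F_h(x)$.

Write $G_t=F_t-f_\rho$, $v_t=\hat F_t-F_t$ and $R_t=\|v_t\|_K$. Comparing $F_t$ with $f_\rho$ in the second functional gives

$$\|\pi_t(G_t)\|_\rho^2\le\int V_t(G_t)\,d\rho_X\le\epsilon^2,\qquad\|G_t\|_K\le2B.\tag{2.5}$$

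Subtract the two first-order conditions and take the inner product with $v_t$. Since $\pi_t$ is nondecreasing,

$$R_t\le\|\hat f_0-f_0\|_K+\lambda^{-1}\|\Delta(\pi_t(G_t))\|_K.$$

As $\|\pi_t(G_t)\|_{C^s}\lesssim B$, Lemma 2(c) applies, with supremum bound $h$ for $t=h$ and $B$ for $t=\infty$. By (2.4) and Markov's inequality,

$$\mathbb ER_h^2\lesssim B^2\tau^2,\qquad\mathbb ER_\infty^2\lesssim B^2\delta^{2b+4},\qquad P(R_\infty>h)\lesssim\delta^4.\tag{2.6}$$

Let $Y_t=m^{-1}\sum_iV_t(v_t(x_i))$. Use $V_t(y-y')\le2V_t(y)+2V_t(y')$, and compare $\hat F_t$ with $f_\rho$ in the first functional. With $\mu$ as in Lemma 2, this gives

$$\mathbb EY_t\le2\lambda\,\mathbb E\|f_\rho-\hat f_0\|_K^2+2\int V_t(G_t)\,d\mu\lesssim\epsilon^2,$$

because $\|V_t(G_t)\|_{C^s}\lesssim B^2\le m\epsilon^2$. Since $y^2\le V_t(y)(1+|y|/t)$, inequality (2.1) yields

$$\|v_t\|_\rho\le Y_t^{1/2}(1+R_t/t)^{1/2}+\|L-L_{\mathbf x}\|^{1/2}R_t.$$

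By (2.6) and Lemma 2(a), $\mathbb E\|v_h\|_\rho\lesssim\epsilon$. Hölder's inequality with exponents $4,2,4$ also gives

$$\mathbb E\big[\|v_\infty\|_\rho\mathbf 1_{\{R_\infty>h\}}\big]\lesssim\epsilon+m^{-1/4}B\delta^{b+2}\cdot\delta=2\epsilon.$$

Finally, fix $x$. If $|\hat F_\infty-f_\rho|\le2h$ at $x$, the interval defining $\tilde f(x)$ contains $f_\rho(x)$, so $|\tilde f-f_\rho|\le\min\{|G_h+v_h|,4h\}$ there. Otherwise $|\tilde f-f_\rho|\le2|G_\infty+v_\infty|$, which is at most $4|G_\infty|$ when $R_\infty\le h$. In every case

$$|\tilde f-f_\rho|\le4|\pi_h(G_h)|+|v_h|+4|G_\infty|+2|v_\infty|\mathbf 1_{\{R_\infty>h\}}.$$

Each term has expected $L^2$ norm $\lesssim\epsilon$, by (2.5) and the two bounds above. □

### 2.4. Using the limit marginal

When $L$ is known, we add to $L_{\mathbf x}$ a triangular truncation of $L-L_{\mathbf x}$, chosen so that the sum has the same quadratic form as $L$.

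**Proposition 3.** *If $\|f_\rho\|_K\le1$, there is an estimator $\check f\in\mathscr H_K$, depending on $\rho_X$, with $\mathbb E\|\check f-f_\rho\|_\rho^2\lesssim m^{-1/(1+\beta)}$.*

**Proof.** Let $\lambda=m^{-1/(1+\beta)}$ and $A=L+\lambda$. Let $\Pi_0$ be the spectral projection of $L$ for $[0,\lambda]$, and $\Pi_l$ the one for $(2^{l-1}\lambda,2^l\lambda]$, $l\ge1$. Only finitely many are nonzero. Put

$$Q_l=\Pi_l+2\sum_{k<l}\Pi_k,\qquad W=\sum_l\Pi_l(L-L_{\mathbf x})Q_l,\qquad S=L_{\mathbf x}+W+\lambda.$$

Then $\langle u,Wu\rangle_K=\langle u,(L-L_{\mathbf x})u\rangle_K$, so $\langle u,Su\rangle_K=\langle u,Au\rangle_K$ for all $u$. By the Lax–Milgram lemma $S$ is invertible. Define $\check f=S^{-1}(m^{-1}\sum_iy_iK_{x_i})$.

The error $u=f_\rho-\check f$ solves $Su=(W+\lambda)f_\rho$. Taking the inner product with $u$ gives

$$\|u\|_\rho\le\|A^{1/2}u\|_K\le\|A^{-1/2}Wf_\rho\|_K+\sqrt\lambda.$$

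By Lemma 2(b),

$$\mathbb E\|A^{-1/2}Wf_\rho\|_K^2\le\sum_l\frac{2\,\mathbb E\|\Delta(Q_lf_\rho)\|_K^2}{2^l\lambda}\lesssim\frac1m\sum_l\sum_{k\le l}\frac{(2^k\lambda)^{1-\beta}}{2^l\lambda}\|\Pi_kf_\rho\|_K^2\lesssim\frac1{m\lambda^\beta}=\lambda.\quad\square$$

## 3. Constructing unfavourable sampling sequences

In this section $X$ is the unit ball of a Euclidean space $\mathbb R^N$, with $K(x,x')=\langle x,x'\rangle$, and the points are identically distributed. So (1.2) holds, $\mathscr H_K=\mathbb R^N$ and $L=\mathbb E\,x_i\otimes x_i$.

Applying an orthogonal map $U$ to the points and the target gives another admissible problem with the same outputs. We write $U\mathbf z$ for its sample.

### 3.1. Samples confined to a hyperplane

Let $\{\xi_k\}$ and $\{\eta_k\}$ together form a pairwise independent family, with $\xi_k\sim\nu_1$ and $\eta_k\sim\nu_0$. Given $0<p\le1/2$ and $\ell\ge1$, build $\{x_i\}$ as follows, using independent randomness.

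1. Cut $\mathbb N$ at each gap independently with probability $1/\ell$.
2. Call each resulting piece *rare* independently with probability $p$.
3. Fill the $k$th rare piece with copies of $\xi_k$, and fill all other places with $\eta_1,\eta_2,\dots$ in order.

**Lemma 3.** *There is $c_0=c_0(a,b)\in(0,1]$ such that, with $\ell=\max\{1,c_0p^{-\beta}\}$, the sequence is pairwise mixing of order $b$. Its marginal is $p\nu_1+(1-p)\nu_0$. The expected number of rare pieces meeting $\{1,\dots,m\}$ is at most $p+mp^{1+\beta}/c_0$.*

**Proof.** The marginal is clear, and the expected number equals $p(1+(m-1)/\ell)$.

Given that two places are separated by a cut, their points are independent. This settles the case $\ell=1$, which includes $b=\infty$. Given that they are not separated, both their joint law and the product law dominate $(1-p)^2\nu_0\otimes\nu_0$. So for $\ell>1$,

$$\alpha_2(j)\le2pe^{-j/\ell}\le2p(b\ell/j)^b=2(bc_0)^bj^{-b},$$

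and it suffices to take $c_0$ small. □

The next construction uses products of random signs on the edges of a graph, as in Alon and Nussboim (2008) and Doron et al. (2020). Here we couple them with rare points, so that the missing direction is correlated with a *fixed* target. Reducing to the span of the sample by rotation invariance is a known device; see Warmuth and Vishwanathan (2005).

**Proposition 4.** $\mathcal E_m^{\mathscr H}\gtrsim m^{-3r/(4r_b)}$.

**Proof.** Put

$$p=\tfrac12m^{-3/(4r_b)},\qquad n=2+\lceil2mp^{1+\beta}/c_0\rceil,\qquad q=\lceil\sqrt m/n\rceil,\qquad M=nq.$$

We have $mp^{1+\beta}\asymp1/(p\sqrt m)\in[2,2m^{1/4}]$. Hence $\sqrt m\le M\lesssim\sqrt m$ and $nM\asymp1/p$.

Take an orthonormal basis $e_0,e_1,\dots,e_M,e_1',\dots,e_M'$. Split $\{1,\dots,M\}$ into blocks $I_1,\dots,I_n$ of size $q$. With independent uniform signs $\omega_i,\omega_j'$, define

$$\xi(k)=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt q}\sum_{i\in I_k}\omega_ie_i\Big),\qquad\eta(i,j)=\frac{e_i-\omega_i\omega_j'e_j'}{\sqrt2}.$$

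These $n+M^2$ unit vectors are pairwise independent. Indeed, the blocks are disjoint, two distinct products $\omega_i\omega_j'$ are independent, and each such product is independent of $(\omega_1,\dots,\omega_M)$. Yet all of the vectors are orthogonal to

$$u=\sum_i\omega_ie_i+\sum_j\omega'_je'_j-\sqrt q\,e_0.$$

With probability $1-1/n$, let $\xi_1,\dots,\xi_n$ be $\xi(1),\dots,\xi(n)$ in random order. Otherwise choose one uniform index $k$, and take $n$ independent copies of $\xi(k)$ with fresh signs. The indices of any two terms are then independent and uniform. Given the indices, the two terms are independent.

Define $\eta_1,\dots,\eta_{M^2}$ from the $\eta(i,j)$ in the same way, with $M^2$ in place of $n$ and with independent choices. Continue both sequences with independent terms of the same laws. The whole family is pairwise independent, so Lemma 3 applies.

By Markov's inequality, at most $n$ rare pieces meet $\{1,\dots,m\}$ with probability at least $1/2$. Also $m\le M^2$. So the event

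$$\Omega=\{x_1,\dots,x_m\perp u\}$$

has probability at least $\frac12(1-1/n)(1-1/M^2)\ge3/16$.

The operator $L$ is diagonal, with $Le_0=(p/2)e_0$ and all other entries at least $1/(4M)$. Therefore

$$\|L^{-1/2}u\|^2\le8M^2+2q/p=q(8nM+2/p)\lesssim q/p.$$

Take $f_\rho=L^{r-1/2}e_0$. For every $f\perp u$,

$$(p/2)^{r-1/2}\sqrt q=|\langle f-f_\rho,u\rangle|\le\|f-f_\rho\|_\rho\|L^{-1/2}u\|,\quad\text{so}\quad\|f-f_\rho\|_\rho\gtrsim p^r.\tag{3.1}$$

Let $\hat f$ take values in $\mathscr H_K$, and let $U$ be an independent Haar distributed orthogonal map. The error on the rotated problem is $\|F_U-f_\rho\|_\rho$, where $F_U=U^{-1}\hat f_{U\mathbf z}$.

Let $\Pi$ project onto the span of $x_1,\dots,x_m$, and put $R=2\Pi-I$. Given the sample, $UR$ is again Haar distributed, and $F_{UR}=RF_U$. By the triangle inequality,

$$\mathbb E\|F_U-f_\rho\|_\rho\ge\mathbb E\|\Pi F_U-f_\rho\|_\rho.$$

On $\Omega$ we have $\Pi F_U\perp u$, so (3.1) completes the proof. □

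### 3.2. Samples that miss a frequent point

**Lemma 4.** *Let $D\ge2$, let $t$ be a positive multiple of $D$, and put $n=(t-1)(D-1)^2+1$. There are pairwise independent variables $\sigma_1,\dots,\sigma_t,\sigma_1',\dots,\sigma_n'$, uniform on $\{1,\dots,D\}$, with the following property. On an event of probability $1/(2t)$, all $\sigma_k$ equal one symbol $v^*$ and no $\sigma_k'$ equals $v^*$.*

**Proof.** Note that $D$ divides $n$. With probability $1-1/t$, let the two strings be independent, each uniform among the strings in which all symbols are equally frequent.

Otherwise choose $v^*$ uniformly, set all $\sigma_k=v^*$, and toss a fair coin. According to the coin, give $v^*$ probability $0$ or $2/D$, and spread the remaining mass evenly over the other symbols. Draw the $\sigma_k'$ independently from this law. The outcome $0$ is the required event.

The joint law is invariant under permutations of the symbols. So it suffices to check that any two variables agree with probability $1/D$. For pairs of type $\sigma\sigma$, $\sigma\sigma'$ and $\sigma'\sigma'$, these probabilities are respectively

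$$\frac1t+\Big(1-\frac1t\Big)\frac{t/D-1}{t-1},\qquad\Big(1-\frac1t\Big)\frac1D+\frac1{2t}\cdot\frac2D,\qquad\frac1D+\frac1{tD(D-1)}-\Big(1-\frac1t\Big)\frac{D-1}{D(n-1)}.$$

Each equals $1/D$. □

We continue both strings with independent uniform symbols and take $t$ independent copies of the construction. Let $\Omega_u$ be the event that copy $u$, and no other copy, falls in the event of Lemma 4. The events $\Omega_u$ are disjoint, and

$$P(\Omega_u)=\frac1{2t}\Big(1-\frac1{2t}\Big)^{t-1}\ge\frac1{4t}.\tag{3.2}$$

**Proposition 5.** *For pairwise independent points and every $r\in[1/2,3/2]$, the minimax error is $\gtrsim m^{-3/4}$ in $\|\cdot\|_\rho$ and $\gtrsim m^{-1/2}$ in $\|\cdot\|_K$.*

**Proof.** Take $D=2$ and $t=n=2\lceil\sqrt m\rceil$. At time $i$, draw a copy $u$ uniformly and independently. Let the cell $j_i$ be $(u,v)$, where $v$ is the next unused term of $\sigma'$ in that copy.

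The cells are pairwise independent and uniform on $M=2t$ values. Copy $u$ is drawn at most $t$ times up to time $m$ with probability at least $3/4$. By (3.2), some cell is missed with probability at least $3/16$.

Take orthonormal vectors $e_0$ and $e_j$, and fix a sign $\omega_j$ for each cell. According to an independent fair coin, let $x_i$ be $e_{j_i}$ or $(e_0+\omega_{j_i}e_{j_i})/\sqrt2$. The target

$$f_\rho=Le_0=\frac14\Big(e_0+\frac1M\sum_j\omega_je_j\Big)$$

satisfies (1.3) with $h_\rho=L^{3/2-r}e_0$.

If cell $J$ is missed, the sample does not depend on $\omega_J$, while $f_\rho(e_J)=\omega_J/(4M)$. Averaged over the signs, the error at $e_J$ is then at least $1/(4M)$. Since $\rho_X(\{e_J\})=1/(2M)$ and $\|e_J\|=1$, both bounds follow. □

For $r<1$ we need a stronger example. We make the missed point, where the target vanishes, indistinguishable from a new point where it does not.

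**Proposition 6.** *For pairwise independent points and every $r\in[1/2,3/2]$, the minimax error in $\|\cdot\|_\rho$ over all estimators is $\gtrsim m^{-3r/4}$.*

**Proof.** Take $t=D=q=\lceil(32m)^{1/4}\rceil$, so that $n\ge q^3/4$. Let $e_u,e_u',w_{uv}$, for $1\le u,v\le q$, be an orthonormal basis of a space $E$. Let $\zeta_0,\zeta_1,\dots$ be independent and uniform on the signed basis vectors of a space of dimension $16m^2$ orthogonal to $E$.

Assign each time $i$ independently to one of the classes $A_u,G_u,W_u$, $1\le u\le q$, and define $x_i$ by the table.

| Class | Probability | Point $x_i$ | Symbol $v$ |
|---|---|---|---|
| $A_u$ | $q^{-3}$ | $\frac12(e_u+w_{uv})+\zeta_i/\sqrt2$ | next term of $\sigma$ in copy $u$ |
| $G_u$ | $q^{-3}$ | $(e_u'+\zeta_i)/\sqrt2$ | none |
| $W_u$ | $(1-2q^{-2})/q$ | $w_{uv}$ | next term of $\sigma'$ in copy $u$ |

Given the classes, different times use different terms of the strings. So the points are identically distributed and pairwise independent. Put

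$$H=q^{1-3r}/20,\qquad f_\rho=H\sum_u(2e_u+\sqrt2\,e_u').$$

The output is $H$ in the classes $A_u$ and $G_u$, and $0$ in the classes $W_u$.

*Regularity.* The space $E$ is invariant under $L$, since $\zeta_i$ is symmetric. For $\varphi\in E$ with coordinates $\varphi_u,\varphi_u',\varphi_{uv}$,

$$\langle\varphi,L\varphi\rangle\ge\frac1{4q^4}\sum_{u,v}(\varphi_u+\varphi_{uv})^2+\frac1{2q^3}\sum_u\varphi_u'^2+\frac1{2q^2}\sum_{u,v}\varphi_{uv}^2\ge\frac{\|\varphi\|^2}{8q^3},$$

where we used $(y+y')^2\ge y^2/2-y'^2$. Hence $\|L^{1/2-r}f_\rho\|\le(8q^3)^{r-1/2}\sqrt{6q}\,H\le1$, which proves (1.3).

*A symmetry.* Fix $u$ and $k$. Let $F_{uk}$ be the event that both of the following hold:

- up to time $m$, the classes $A_u$ and $G_k$ each occur at most $q$ times, and $W_u$ occurs at most $n$ times;
- $\zeta_0,\dots,\zeta_m$ are mutually orthogonal.

This event is independent of $\Omega_u$. By Markov's inequality and a union bound,

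$$P(F_{uk})\ge1-\tfrac1{32}-\tfrac1{32}-\tfrac18-\tfrac1{16}=\tfrac34.$$

On $\Omega_u$, consider the test points $w=w_{uv^*}$, with $v^*$ taken from copy $u$, and $x^{(k)}=(e'_k+\zeta_0)/\sqrt2$.

On $\Omega_u\cap F_{uk}$, the sample points of class $A_u$ together with $w$ are unit vectors with all mutual inner products equal to $1/2$. They are orthogonal to every other sample point, because no point of class $W_u$ equals $w$. The same two statements hold for the points of class $G_k$ together with $x^{(k)}$.

Let $\mathbf z'$ be built from the same random variables after exchanging the class names $A_u$ and $G_k$. This exchange preserves the probability law and the event $\Omega_u\cap F_{uk}$. On that event $\mathbf z$ and $\mathbf z'$ have the same outputs, and the lists $(x_1,\dots,x_m,w)$ and $(x'_1,\dots,x'_m,x^{(k)})$ have the same Gram matrix. The two lists therefore differ by an orthogonal map.

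Let $\hat f$ be any estimator and $U$ an independent Haar distributed orthogonal map. Put $I(x)=\mathbf 1\{\hat f_{U\mathbf z}(Ux)\ge H/2\}$. By invariance of Haar measure,

$$\mathbb E\big[\mathbf 1_{\Omega_u\cap F_{uk}}I(w)\big]=\mathbb E\big[\mathbf 1_{\Omega_u\cap F_{uk}}I(x^{(k)})\big].$$

Together with (3.2), this gives

$$\mathbb E\big[\mathbf 1_{\Omega_u}\big(I(w)+1-I(x^{(k)})\big)\big]\ge P(\Omega_u\cap F_{uk})\ge\frac3{16q}.\tag{3.3}$$

*The error.* On $\Omega_u$ put

$$S_u=I(w)+\frac1q\sum_k\mathbb E_{\zeta_0}\big(1-I(x^{(k)})\big)\in[0,2].$$

The point $w$ has output $0$ and mass at least $1/(2q^2)$. Each class $G_k$ has output $H$ and mass $q^{-3}$. So the squared error on the rotated problem is at least $H^2S_u/(8q^2)$. As $S_u\le2$, the error itself is at least $HS_u/(4q)$.

Summing (3.3) over the disjoint events $\Omega_u$, the expected error is at least $3H/(64q)\asymp q^{-3r}\asymp m^{-3r/4}$. □

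## 4. Deriving the optimal rates

**Proof of Theorem 1.** The choice $\lambda=m^{-3/(4r_b)}$ lies in $[m^{-3/4},m^{-1/2}]$. For $k\in\{1,2\}$ with $k\ge r$, (2.3) and Proposition 1 give

$$\mathbb E\|f^{(k)}_{\mathbf z,\lambda}-f_\rho\|_\rho\lesssim\lambda^r+m^{-3/4}\lambda^{-(r_b-r)_+}\le2\lambda^{\min\{r,r_b\}}=2m^{-\theta}.$$

The lower bound is Proposition 4 for $r\le r_b$ and Proposition 5 for $r\ge r_b$. □

**Proof of Theorem 2.** Propositions 5 and 6 give the lower bound in (i). When $b=\infty$ or $r\ge r_b$, its exponent equals $\theta$, and $\mathcal E_m\le\mathcal E_m^{\mathscr H}$ gives the matching upper bound. Part (ii) is Proposition 2. □

**Proof of Theorem 3.** The upper bound is Proposition 3. We prove the lower bound for every $r$, for use below.

Apply Lemma 3 in dimension one, with $\xi_k=1$, $\eta_k=0$ and $p=(c_0/4)m^{-1/(1+\beta)}$. With probability at least $1/2$, all sample points are $0$. The two targets $\pm p^{r-1/2}x$ satisfy (1.3) and then produce the same sample. So even with $\rho_X$ known, one of them forces an expected error of at least $p^r/2$ in $\|\cdot\|_\rho$. Taking $r=1/2$ proves the theorem. □

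**Remark 2.** All the lower bounds also hold for strictly stationary sequences. Cut $\mathbb Z$ at each gap independently with probability $1/m$. Fill the pieces with initial segments of independent copies of the sequence constructed for sample size $2m$.

The joint law at lag $j$ is a mixture of the product law and of joint laws at lag $j$ of the original sequence. So $\alpha_2$ and $\gamma$ do not increase. With probability at least $e^{-1}(1-e^{-1})$, the window $\{1,\dots,m\}$ lies within the first $2m$ places of one piece. Given the cuts, any estimator is then a function of the original sample of size $2m$. Each lower bound was proved for an average over problems, so it carries over with a smaller constant.

The same estimates settle the error in the $\mathscr H_K$-metric. For $b>1$ and $r>1/2$, the exponent $b(r-1/2)/(2br+1)$ of Pan and Xiao is strictly below the optimal one.

**Corollary 1.** *Let $1<b\le\infty$ and $1/2\le r\le3/2$. For noise-free samples under Definitions 1–3, the minimax expected error in $\|\cdot\|_K$, in the worst case over kernels, has order*

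$$m^{-\min\{(r-1/2)/(1+\beta),\,1/2\}}.$$

*This order is attained by $f^{(1)}_{\mathbf z,\lambda}$ with $\lambda=m^{-1/(1+\beta)}$.*

**Proof.** By (2.3) and Proposition 1, the error is $\lesssim\lambda^{r-1/2}+\Lambda(\lambda)$, which has the stated order. The example in the proof of Theorem 3 gives the lower bound $p^{r-1/2}/2$, and Proposition 5 gives a lower bound of order $m^{-1/2}$. □
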